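\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sift}{\textnormal{\textsc{Sift}}}
\newcommand{\Extract}{\textnormal{\textsc{Extract}}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\win}{win}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\poly}{poly}

\title{Learning Multiple Secrets from Their Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

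\begin{document}
\maketitle

\begin{abstract}
Generalized Mastermind asks for a hidden set $H$ of $n$ points, given an oracle that returns the hidden point nearest to a query. We study the game in which every hidden point carries a one-bit label and the oracle returns \emph{only the label} of the nearest point. The oracle is then a nearest-neighbor classifier, and the task is to reconstruct its training set. For adversarial labels this can take $2^{\Omega(d)}$ queries in dimension $d$. We give polynomial-time algorithms for the case where each label has been flipped, once and independently, with a constant probability $\eta$.

Let $H\subseteq\{0,1\}^d$ be any set of affine dimension at least $10\ln^2(2nd)/\eta^3$. Our first algorithm makes queries in $[0,1]^d$, runs in time $(nd)^{O(1/\eta^2)}$, and with high probability recovers every point of $H$, apart from the coordinates on which all of $H$ agrees. It uses no examples and no side information. We show that queries in $\{0,\frac12,1\}^d$ do not suffice. Our second algorithm handles $n>d$ unit vectors in general position with $B$-bit rational coordinates. It needs $m$ test points, fixed independently of the noise, on which both labels occur. If $d\geq C\ln(nmB)/\eta$ for an absolute constant $C$, it recovers $H$ exactly with high probability in time $\poly(n,m,B)$.
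\end{abstract}

\section{Introduction}

In Mastermind, a codebreaker identifies a secret string from reports of how close their guesses come to it. The query complexity of this game has been studied since the work of Erd\H{o}s and R\'enyi \cite{ER63} and Chv\'atal \cite{Chv83}. Prabhu and Woodruff \cite{PW24} introduced a version with a set $H$ of $n$ secrets, in which a guess is answered with the nearest secret. One of their aims was to understand how much of a private data set can be extracted through a nearest-neighbor interface.

For secrets and queries in $\{0,1\}^d$ they gave an algorithm with $2^{O(\sqrt{d\log d\log n})}$ queries, which Black, Roy and Soriano \cite{BRS26} improved to $(nd)^{O(\log d)}$. For unit vectors, Black and So \cite{BS26} lowered the $n^{O(d)}$ bound of \cite{PW24} to $n2^{O(d)}$. If binary queries may contain a wildcard character, then $O(nd)$ distance queries suffice \cite{PW24}.

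In all of these games the oracle hands over a secret or an exact distance. A service that wants to protect its data would release neither. We ask whether the secrets are safe when the oracle releases a single bit attached to the nearest one.

\subsection{Mastermind With Labeled Secrets}

The codemaker holds a set $H$ of $n$ points and a labeling $\lambda:H\to\{0,1\}$. The codebreaker wants to learn $H$. We consider both of the spaces studied in \cite{PW24}.

\begin{problem}\label{prob:cube}
The secrets lie in $\{0,1\}^d$. A query is a point $q\in[0,1]^d$. The answer is $\lambda(x)$, where $x\in H$ minimizes $\|x-q\|_1$.
\end{problem}

The same secret minimizes $\|x-q\|_2$, so the choice between the two norms is immaterial. An entry $q_j=\frac12$ acts as the wildcard of \cite{PW24}. A coordinate on which all secrets agree has no effect on which of them is nearest. We call such a coordinate \emph{constant} and do not ask for its value.

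\begin{problem}\label{prob:sphere}
The secrets and the queries lie on the unit sphere $S^{d-1}$. The answer to $q$ is $\lambda(x)$, where $x\in H$ minimizes $\|x-q\|_2$.
\end{problem}

Ties may be broken arbitrarily in both problems. Some assumption on the labels is needed, since nothing can be learned if they are all equal. We make the following one.

\begin{definition}[$\eta$-Noisy Labels]
Let $0<\eta\le\frac12$ and let $H$ be fixed. The labels are \emph{$\eta$-noisy} if the bits $\lambda(x)$, $x\in H$, are independent and each takes either value with probability at least $\eta$.
\end{definition}

For example, an adversary may choose both the points and their labels, after which each label is flipped with probability $\eta$. The labels are drawn once, before the game begins. The points are never perturbed.

\subsection{Motivation}

\paragraph{Data Reconstruction from a Classifier.} Our oracle is a $1$-nearest-neighbor classifier that reports a prediction and nothing else. Solving the game therefore recovers the exact training records from hard-label access. This is more than building a second model with similar predictions.

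\paragraph{Noise and Privacy.} Independent flips are the standard model of labeling errors \cite{AL88}. They are also added on purpose, as randomized response \cite{War65}, to make the labels differentially private \cite{GGK21}. That guarantee says nothing about the features, and our results show that adding the noise can expose them. There are training sets whose extraction takes exponentially many queries before the labels are randomized and polynomially many afterwards.

\subsection{Our Contributions}

For Problem~\ref{prob:cube} with $\eta$-noisy labels, we give a deterministic algorithm that runs in time $(nd)^{O(1/\eta^2)}$ and, with high probability, recovers $H$ up to its constant coordinates (Theorem~\ref{thm:cube}). With $\ell=\ln(2nd)$, it requires only that $H$ have at least $10\ell^2/\eta^3$ points and affine dimension at least $5\ell/\eta^2$. The secrets may be clustered, adjacent, or highly symmetric. Both the noise and the fractional queries are needed (Theorem~\ref{thm:lower}). Without noise the query complexity is $\Omega(2^d)$, and with queries from $\{0,\frac12,1\}^d$ the answers may fail to determine $H$.

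For Problem~\ref{prob:sphere} with $\eta$-noisy labels, we give a randomized algorithm whose running time is a polynomial that does not depend on $\eta$ (Theorem~\ref{thm:sphere}). It assumes $n>d$ secrets in general position with $B$-bit coordinates, and a list of $m$ test points that is independent of the noise and on which both labels occur. The dimension must be at least $C\ln(nmB)/\eta$.

The obstacle in both problems is that the wall between two Voronoi cells with the same label is invisible. With constant $\eta$, a constant fraction of all walls are typically of this kind. We work instead with faces of $\conv(H)$ of dimension two or more. In high dimension, each invisible wall borders many such faces, and the noise makes some of them informative. On the hypercube there is a second obstacle: many pairs of secrets can have the same bisector, so a visible wall does not identify the points that create it. We handle this with a procedure that works for \emph{arbitrary} labels. Given any list of candidates that contains $H$, it produces an exactly equivalent classifier in time polynomial in $d$ and the length of the list (Lemma~\ref{lem:sift}).

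\subsection{Related Work}

Dickerson, Eppstein and Goodrich \cite{DEG10} clone planar Voronoi diagrams from queries. Their cloning is exact when answers include a location or a distance, and approximate when answers are labels alone. Other attacks on nearest-neighbor classifiers insert records into the data \cite{LSP15}, or compare the classifier before and after a deletion \cite{GGMV22}. Eppstein \cite{Epp22} finds the training points that determine the decision boundary when the data are known. Hajnal, Liu and Tur\'an \cite{HLT20} study the size of nearest-neighbor representations of Boolean functions. We know of no earlier algorithm that recovers a whole adversarially placed training set in high dimension from one-bit answers. Our input model is in the spirit of smoothed analysis \cite{ST04}.

Several of our tools are classical. Locating a piece of a decision boundary by line search goes back at least to Baum \cite{Bau91}. It is used to learn intersections of halfspaces \cite{KP98} and to extract models \cite{TZJ16,CCH24}. Our routine $\Extract$ adapts the greedy minimization used for learning monotone formulas \cite{Val84,Ang88}, with a variable base point as in Bshouty's monotone theory \cite{Bsh95}. Recovering the secrets one coordinate at a time follows \cite{PW24}. On the sphere we use gift wrapping \cite{CK70} and parametric linear programming \cite{GS55}. We also sample around known secrets at many scales, which is a Gaussian analogue of the zooming step of \cite{BRS26}.

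\section{Preliminaries}

\subsection{Notation}

Except in Section~\ref{sec:lower}, we write the hypercube as $\{\pm1\}^d$ and its query domain as $[-1,1]^d$. In both problems the nearest secret to a query $y$ then maximizes $\ip{y}{x}$. Only the direction of $y$ matters, so we specify queries by arbitrary rational vectors. The \emph{direction} of a vector is the vector up to a positive factor. We write $x_I$ for the restriction of $x$ to the coordinates in $I$, padded with zeros when it is used as a query, and put $H_I=\{x_I:x\in H\}$. The \emph{dimension} of a set is its affine dimension.

Let $K$ be a finite set and $y=(y_1,\dots,y_r)$ a sequence of vectors. We obtain $\Top_K(y)$ by keeping the points of $K$ that maximize $\ip{y_1}{\cdot}$, then those among them that maximize $\ip{y_2}{\cdot}$, and so on. The \emph{winner} $\win_K(y)$ is the single point that remains after appending the standard basis $e_1,\dots,e_d$ to $y$. Thus $y$ defines a strict order on points, and the winner is the first point of $K$ in this order. If $K$ is labeled, $f_K(y)$ is the label of the winner. We omit the subscript when $K=H$. A nonempty labeled set $K$ \emph{represents} $f$ if $f_K(y)=f(y)$ for all $y$.

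A sequence can be replaced by the single vector $y_1+\eps y_2+\eps^2y_3+\cdots$. Here and below, $\eps>0$ is a sufficiently small rational whose bit length is polynomial in that of the data. Hence $f(y)$ costs one query, and that query has no ties. For a sign string $w$ of length $i$, let $\lex(w)=(w_1e_1,\dots,w_ie_i)$.

\subsection{Some Useful Facts}

Every secret is a vertex of $\conv(H)$. We identify a face with its vertex set, so the nonempty faces are the sets $\Top(y)$. An edge is \emph{mixed} if its endpoints have different labels.

\begin{fact}[see \cite{Zie95}]\label{fact:polytope}
The graph of a polytope is connected. In a polytope of dimension $s\geq2$, every edge lies in at least $s-1$ two-dimensional faces, and any two of these faces meet only in that edge.
\end{fact}

\begin{fact}[Universal Sets \cite{NSS95}]\label{fact:universal}
For $t\le d$, one can construct in time $2^{O(t)}\poly(d)$ a set $U\subseteq\{\pm1\}^d$ in which every sign pattern on every set of $t$ coordinates occurs.
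\end{fact}

\begin{fact}\label{fact:lp}
Given labeled sets $K$ and $L$, one can find in polynomial time a $y$ with $f_K(y)\ne f_L(y)$, or conclude that none exists.
\end{fact}

Indeed, for each $c\in K$ and $z\in L$ with different labels, the vectors $y$ for which $c$ and $z$ are the unique maximizers are the solutions of a system of strict linear inequalities. The last fact follows from bisection and continued fractions \cite{GLS88}.

\begin{fact}[Line Search]\label{fact:line}
Let $\varphi:[0,1]\to\{0,1\}$ satisfy $\varphi(0)\neq\varphi(1)$ and be locally constant outside a set $Z$ of rationals of bit length at most $\beta$. With $O(\beta)$ evaluations and $\poly(\beta)$ time, one can find $\theta^-\le\theta^*\le\theta^+$ such that $\varphi(\theta^-)\ne\varphi(\theta^+)$ and $Z\cap[\theta^-,\theta^+]=\{\theta^*\}$.
\end{fact}

\section{Results for Problem~\ref{prob:cube}}

Throughout this section,
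\[
\ell=\ln(2nd),\qquad t=\lceil 6\ell/\eta\rceil,\qquad T=1+\lceil4\ell/\eta^2\rceil .
\]
Queries give access to projections of $H$. For $I\subseteq[d]$, $w\in\{\pm1\}^d$ and a sequence $y$ of vectors in $\R^I$, define
\[
f_{I,w}(y)=f\big(y,\,(e_i)_{i\in I},\,\lex(w)\big).
\]
This is the classifier of the set $H_I$ in which each $z\in H_I$ carries the label of the $\lex(w)$-winner among the secrets that project to $z$. For fixed $I$ and $w$, these labels are again $\eta$-noisy.

\subsection{The Algorithm}

\paragraph{Overview of Algorithm~\ref{alg:cube}.} The routine $\Sift$ takes a list of candidates containing the hidden set and returns a set that represents the classifier. In dimension at least $T$, the noise ensures that no secret can be left out of such a set. So once we know $H_I$ for some projection of dimension at least $T$, we can add a coordinate by sifting the at most $2n$ candidates in $H_I\times\{\pm1\}$. To begin, we need $T$ coordinates on which $H$ has full dimension, and there we can afford to sift all $2^T$ candidates. We find these coordinates with the help of a list $W$ of queries on which every secret wins at least once.

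\begin{algorithm}[ht]
\caption{Recovering Secrets in the Hypercube}\label{alg:cube}
\begin{algorithmic}[1]
\STATE Compute the list $W$ of Lemma~\ref{lem:cover}, and set $J:=\emptyset$.
\FOR{$i=1,\dots,d$, stopping once $|J|=T$}
\STATE Set $I:=J\cup\{i\}$. For each $w\in W$, compute $K^w:=\Sift(f_{I,w},\{\pm1\}^I)$.
\STATE If the vectors $a-b$, over all $w\in W$ and $a,b\in K^w$, span $\R^I$, set $J:=I$.
\ENDFOR
\STATE Set $I:=J$ and $K:=\Sift(f_{I,\one},\{\pm1\}^I)$.
\FOR{each $i\notin J$}
\STATE Set $I:=I\cup\{i\}$ and $K:=\Sift(f_{I,\one},K\times\{\pm1\})$.
\STATE Change every coordinate that is constant on $K$ to $+1$.
\ENDFOR
\STATE Output $K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cube}
Let $H\subseteq\{\pm1\}^d$ have $n\geq10\ell^2/\eta^3$ points and dimension at least $5\ell/\eta^2$, and let its labels be $\eta$-noisy. Given $n$ and $\eta$, with probability at least $1-1/(nd)$ over the labels, Algorithm~\ref{alg:cube} outputs $H$, up to its constant coordinates, in time $(nd)^{O(1/\eta^2)}$.
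\end{theorem}

The hypotheses imply $t\le d$ and $T+2\le5\ell/\eta^2$. We first analyze $\Sift$, and then show what the noise adds.

\subsection{Sifting a List of Candidates}

In this subsection $H\subseteq\{\pm1\}^d$ is any nonempty set with any labels. We will apply the results to projections.

The routine $\Extract(c,y)$ takes a point $c$ with a label $b$, and a sequence $y$ with $f(y)\neq b$. It starts with $S=\emptyset$. As long as some $j\notin S$ satisfies $f(c_{S\cup\{j\}},y)\ne b$, it adds $j$ to $S$. It then returns the point that equals $c$ on $S$ and $-c$ elsewhere. This takes $O(d^2)$ queries, and the final set $S$ satisfies
\begin{equation}\label{eq:stuck}
f(c_S,y)\neq b,\qquad\text{and}\qquad f(c_{S\cup\{j\}},y)=b\quad\text{for all } j\notin S.
\end{equation}

\begin{lemma}\label{lem:extract}
If $c\in H$ and $b=\lambda(c)$, then $\Extract(c,y)$ returns the secret $\win(c_S,y)$, and this secret strictly precedes $c$ in the order defined by $y$.
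\end{lemma}
\begin{proof}
Let $a=\win(c_S,y)$. Since $c\in H$, the point $a$ is the $y$-winner among the secrets that agree with $c$ on $S$. Its label is not $b$, so $a\ne c$ and $a$ precedes $c$. If $a_j=c_j$ for some $j\notin S$, then $a$ would also win $(c_{S\cup\{j\}},y)$, contrary to \eqref{eq:stuck}. So $a$ is the point returned.
\end{proof}

Thus one known secret and one misclassified query give another secret. At the outset we have neither. Algorithm~\ref{alg:sift} tries every candidate as the known secret, and it obtains queries by comparing the points found so far with the whole list.

\begin{algorithm}[ht]
\caption{$\Sift(f,L)$}\label{alg:sift}
\begin{algorithmic}[1]
\STATE Give each $z\in L$ the label $f(z)$. Subsets of $L$ inherit these labels.
\FOR{each $z\in L$}
\STATE Set $K_z:=\{z\}$.
\WHILE{Fact~\ref{fact:lp} gives a $y$ with $f_{K_z}(y)\neq f_L(y)$}
\STATE If $f(y)\ne f_L(y)$, delete $\win_L(y)$ from $L$ and restart the loop on line 2.
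\STATE Set $a:=\Extract(\win_{K_z}(y),y)$.
\STATE If $a\in L\setminus K_z$, add $a$ to $K_z$. Otherwise delete $z$ from $L$ and restart the loop on line 2.
\ENDWHILE
\ENDFOR
\STATE Output a smallest set $K_z$ with $z\in L$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sift}
Let $H\subseteq L\subseteq\{\pm1\}^d$. Then $\Sift(f,L)$ runs in time $\poly(|L|,d)$, and its output represents $f$. Moreover, the output is obtained from a set $K\subseteq H$ that represents $f$ by negating some coordinates that are constant on $K$.
\end{lemma}
\begin{proof}
\emph{No secret is deleted.} Each $z\in H$ wins the query $z$, so it receives its true label. Suppose that $H\subseteq L$ still holds. If $\win_L(y)\in H$, then $f(y)=f_L(y)$, so line 5 never deletes a secret. Now let $z\in H$, and assume inductively that $K_z\subseteq H$. On line 6 we have $f(y)\neq f_{K_z}(y)$. By Lemma~\ref{lem:extract}, $a$ is a secret that precedes the winner of $K_z$, so $a\in H\setminus K_z$. Hence $z$ is not deleted, and $K_z\subseteq H$ continues to hold.

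There are at most $|L|$ restarts, and each while loop has at most $|L|$ iterations. This gives the running time.

\emph{Every final $K_z$ represents $f$.} On termination, $f_{K_z}=f_L$ for every $z\in L$. Take any $y$ and let $x=\win(y)$. Since $x\in K_x\subseteq H$, the point $x$ also wins in $K_x$. So $f(y)=f_{K_x}(y)=f_L(y)$.

\emph{The smallest $K_z$ has the stated form.} Let $K'$ be the output. Choose $u\in H$ and $u'\in K'$ at the least possible Hamming distance, and let $D$ be the set of coordinates where they differ. Write $x\oplus D$ for $x$ with the coordinates in $D$ negated. We claim that every $a\in K_u$ satisfies
\[
a_D=u_D\qquad\text{and}\qquad a\oplus D\in K'.
\]
This holds for $u$. Suppose that it holds for $c\in K_u$, and that $a$ was added to $K_u$ by $\Extract(c,y)$ with final set $S$. Consider the sequence
\[
y'=(c_{S\setminus D},\,c_{S\cap D},\,y),
\]
and let $a'=\win_{K'}(y')$. The set $K'$ contains $c\oplus D$, which agrees with $c$ on $S\setminus D$. Hence $a'$ agrees with $c$, and so with $a$, on $S\setminus D$.

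Now let $j\notin S$. Because $c\in H$, we have $f(y')=f(c_S,y)$ and $f(c_je_j,y')=f(c_{S\cup\{j\}},y)$. These values differ by \eqref{eq:stuck}. Since $K'$ represents $f$, putting $c_je_j$ in front of $y'$ must change the winner in $K'$. This forces $a'_j=-c_j=a_j$.

So $a\in H$ and $a'\in K'$ differ only within $S\cap D$. By the minimality of $|D|$, we get $D\subseteq S$ and $a'=a\oplus D$. In particular $a_D=c_D=u_D$, which proves the claim.

We have shown that $K_u\oplus D\subseteq K'$. As $|K'|\le|K_u|$, equality holds, and we take $K=K_u$.
\end{proof}

\subsection{Using the Noise}

Call a labeled set \emph{rigid} if none of its proper subsets represents its classifier. By Lemma~\ref{lem:sift}, $\Sift$ recovers a rigid set up to its constant coordinates.

\begin{lemma}\label{lem:rigid}
Let $H$ be a subset of a hypercube with at most $n$ points, dimension at least $T$, and $\eta$-noisy labels. Then $H$ is rigid with probability at least $1-n^2e^{-4\ell}$.
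\end{lemma}
\begin{proof}
Let $(u,v)$ be an ordered edge of $\conv(H)$, and condition on values of its labels with $\lambda(u)=\lambda(v)$. In a two-dimensional face containing this edge, let $c$ be the neighbor of $v$ other than $u$. Call the face \emph{good for $(u,v)$} if $c$ is its only vertex whose label differs from $\lambda(u)$.

A plane projects injectively onto some pair of coordinates, so it contains at most four points of the hypercube. A face is therefore good when at most two further labels take prescribed values, which has probability at least $\eta^2$. By Fact~\ref{fact:polytope}, there are at least $T-1$ faces to consider, and the corresponding events are independent. None of them is good with probability at most $(1-\eta^2)^{T-1}\le e^{-4\ell}$. After a union bound, we may assume that every ordered edge that is not mixed has a good face.

Let $K\subseteq H$ represent $f$, let $u\in K$, and let $\{u,v\}$ be an edge. We show that $v\in K$, which suffices because the graph is connected. We use the following observation. Suppose that a face $F=\Top(y)$ meets $K$, and that $c$ is the only vertex of $F$ with its label. Then $c\in K$, because $\win_K(y,c)$ lies in $F$ and has the label $f(y,c)=\lambda(c)$.

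If $\{u,v\}$ is mixed, the observation applied to this edge gives $v\in K$. Otherwise, applying it to a good face gives $c\in K$. Applying it again to the mixed edge $\{c,v\}$ gives $v\in K$.
\end{proof}

It remains to find the first $T$ coordinates. Lemma~\ref{lem:rigid} does not apply to smaller projections, so we test them using the labels of all $n$ secrets at once.

\begin{lemma}\label{lem:cover}
There are strings $w_x\in\{\pm1\}^d$ for $x\in H$, not depending on the labels, such that $\win(\lex(w_x))=x$ and the following holds. In time $2^{O(t)}\poly(n,d)$, we can compute a list $W$ that contains every $w_x$ with probability at least $1-e^{-2\ell}$.
\end{lemma}
\begin{proof}
A string $p\in\{\pm1\}^i$ selects the set $H(p)=\Top(\lex(p))$. This is a \emph{node} of the prefix tree of $H$: it consists of all secrets with some common prefix of length $i$, which need not be $p$. Let $U$ be the set from Fact~\ref{fact:universal}. For $u\in U$, let $p\circ u$ be $u$ with its first $i$ entries overwritten by $p$.

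We first show that the queries $\lex(p\circ u)$, $u\in U$, have at least $\min(|H(p)|,t)$ distinct winners. Let $A\subseteq H(p)$ be their set of winners, and suppose that $|A|<t$ and $x\in H(p)\setminus A$. For each $a\in A$, mark the first coordinate where $a$ and $x$ differ. The marked coordinates exceed $i$, and some $u\in U$ agrees with $x$ on all of them. Then $x$ precedes all of $A$ under $\lex(p\circ u)$, a contradiction.

We build sets $P_i\subseteq\{\pm1\}^i$, starting from the empty string. For each $p\in P_i$, put $(p,+1)$ in $P_{i+1}$. Put $(p,-1)$ there as well if
\begin{equation}\label{eq:split}
f\big(\lex((p,+1)\circ u)\big)\ne f\big(\lex((p,-1)\circ u)\big)\quad\text{for some }u\in U.
\end{equation}
This can happen only if $H(p)$ has two children. So the strings of $P_i$ select distinct nodes, and $|P_i|\le n$. Let $W=\{p\circ u: p\in\bigcup_iP_i,\ u\in U\}$.

Suppose that $H(p)$ has at least $t$ points and two children. The larger child supplies at least $t/2$ distinct winners in \eqref{eq:split}, and each is compared with a point of the other child. These pairs depend only on the node. Conditioned on the labels in the other child, \eqref{eq:split} fails with probability at most $(1-\eta)^{t/2}\le e^{-3\ell}$. Fewer than $n$ nodes have two children. So with probability at least $1-e^{-2\ell}$, \eqref{eq:split} holds at all such nodes with at least $t$ points.

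Given $x\in H$, follow its path in the prefix tree to the first node with fewer than $t$ points. Record $x_i$ at each level $i$ where the path branches, and $+1$ at the other levels. The resulting string $p$ selects this node, and on the event above it lies in $\bigcup_iP_i$. Let $w_x=p\circ u$ for the first $u\in U$ that makes $x$ the winner.
\end{proof}

Let $J^*$ be the set obtained by scanning $i=1,\dots,d$, adding $i$ whenever the projection of $H$ to the enlarged set has full dimension, and stopping at size $T$. It does not depend on the labels. It reaches size $T$ because $H$ has dimension at least $T$.

\begin{lemma}\label{lem:pivots}
Under the hypotheses of Theorem~\ref{thm:cube}, the first loop of Algorithm~\ref{alg:cube} ends with $J=J^*$ with probability at least $1-2e^{-2\ell}$.
\end{lemma}
\begin{proof}
Fix one of the at most $d$ sets $I$ examined in the construction of $J^*$. By Lemma~\ref{lem:sift}, every difference of two points of $K^w$ is a difference of two points of $H_I$. So line 4 rejects $I$ whenever $H_I$ does not have full dimension.

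Suppose that $H_I$ has full dimension, that $W$ contains every $w_x$, and that $I$ is rejected. Then for some nonzero $v\in\R^I$, the function $\ip{v}{\cdot}$ is constant on each $K^w$. As $K^w$ represents $f_{I,w}$,
\[
f_{I,w}(v,y)=f_{I,w}(y)=f_{I,w}(-v,y)\qquad\text{for all }y\text{ and all }w\in W.
\]
The sets $\Top(v)$ and $\Top(-v)$ are disjoint subsets of $H$, so one of them, say $F$, has at most $n/2$ points. For $x\in H\setminus F$, take $y=x_I$ and $w=w_x$. The middle term is then $\lambda(x)$, and we obtain
\begin{equation}\label{eq:copy}
\lambda(x)=\lambda\Big(\win_F\big(x_I,(e_i)_{i\in I},\lex(w_x)\big)\Big)\qquad\text{for all }x\in H\setminus F.
\end{equation}
For a fixed $F$, the points on the right lie in $F$ and do not depend on the labels. Conditioning on the labels of $F$ shows that \eqref{eq:copy} has probability at most $(1-\eta)^{n/2}$.

The set $F$ is the preimage of a proper face of $\conv(H_I)$. Such a face is affinely spanned by at most $T$ of its vertices, so there are at most $n^T$ possibilities for $F$. Summing over $I$ and $F$ gives
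\[
dn^Te^{-\eta n/2}\le e^{T\ell-5\ell^2/\eta^2}\le e^{-2\ell}.
\]
Adding the failure probability of Lemma~\ref{lem:cover} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Negating a constant coordinate of $H$ changes none of the answers that the algorithm receives. So assume that all constant coordinates equal $+1$. If $J=J^*$, then lines 6--10 use a fixed sequence of at most $d$ sets $I\supseteq J^*$. Each $H_I$ has dimension at least $T$, and its labels under $f_{I,\one}$ are $\eta$-noisy. By Lemma~\ref{lem:rigid}, these fixed projections are all rigid except with probability $dn^2e^{-4\ell}\le e^{-2\ell}$.

When they are rigid and $J=J^*$, induction and Lemma~\ref{lem:sift} show that every list passed to $\Sift$ contains $H_I$, and that $K=H_I$ after lines 6 and 9. So the output is $H$. The total failure probability is at most $3e^{-2\ell}\le1/(nd)$. The running time is $2^{O(t+T)}\poly(n,d)=(nd)^{O(1/\eta^2)}$.
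\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We return to $\{0,1\}$ coordinates. The sets below have dimension $d$ and at most $d+2$ points. For constant $\eta$ and large $d$, they meet the size and dimension conditions of Theorem~\ref{thm:cube}.

\begin{theorem}\label{thm:lower}
Let $d\geq3$. The following hold for Problem~\ref{prob:cube}.
\begin{enumerate}
\item[(i)] With adversarial labels, recovering $H$ with probability $2/3$ takes $\Omega(2^d)$ queries, even if $H$ has $d+1$ points and both labels occur.
\item[(ii)] With $\eta$-noisy labels and queries restricted to $\{0,\frac12,1\}^d$, there are two sets of $d+2$ points such that every algorithm fails on one of them with probability at least $1/8$, however many queries it makes.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $z\in\{0,1\}^d$ uniformly. Let $H$ consist of $z$, with label $1$, and its $d$ neighbors, with label $0$. Break ties against $z$. A query $q$ is answered with $1$ only if $|q_j-z_j|<\frac12$ for every $j$, which holds for at most one $z$. A deterministic algorithm with $Q$ queries thus succeeds with probability at most $(Q+1)2^{-d}$. The same bound follows for randomized algorithms by averaging over their coins.

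(ii) For $k\in\{2,3\}$, let $H^{(k)}=\{e_1,\dots,e_d,0,e_1+e_k\}$, and break ties in the order listed. Let each label be $1$ with probability $\eta$. Put $y=2q-\one\in\{-1,0,1\}^d$, so that the nearest secret maximizes $\ip{y}{x}$. The point $e_1+e_k$ wins only if $y_1=y_k=1$, and in that case $e_1$ would win in its absence.

Couple the two instances so that common points have the same label and $\lambda(e_1+e_2)=\lambda(e_1+e_3)$. With probability $\eta^2+(1-\eta)^2\ge\frac12$, this last label equals $\lambda(e_1)$, and then the two oracles are identical. So the two failure probabilities sum to at least $\frac12$.
\end{proof}

\section{An Algorithm for Problem~\ref{prob:sphere}}

In this section $H\subset S^{d-1}$ has $n>d$ points in \emph{general position}, meaning that any $d+1$ of them are affinely independent. Their coordinates are rationals with $B$-bit numerators and denominators. Every facet of $\conv(H)$ is then a simplex with $d$ vertices. A \emph{ridge} is a face with $d-1$ vertices, and it lies in exactly two facets. For a face $F$, let $N(F)=\{y\in\R^d:F\subseteq\Top(y)\}$ be its normal cone.

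\paragraph{Overview of Algorithm~\ref{alg:sphere}.} A fixed facet or ridge has so many vertices that it almost certainly carries both labels. It therefore appears in the decision boundary, even though many edges do not. We start at a point of the decision boundary, climb to a facet, and compute its vertices. After that we examine only facets and ridges. If the set $K$ of known secrets is incomplete, random sampling finds a facet of $\conv(K)$ that is not a facet of $\conv(H)$. A bisection finds such a facet next to a true one, and a gift-wrapping step across their common ridge yields a new secret.

\begin{algorithm}[ht]
\caption{Recovering Secrets on the Sphere}\label{alg:sphere}
\begin{algorithmic}[1]
\STATE Query the test points. From two with different labels, compute two adjacent facets $G,G'$ of $\conv(H)$ (Lemma~\ref{lem:start}). Set $K:=G\cup G'$.
\FOR{$\poly(n,B)$ iterations}
\STATE Sample a vector $y$ near a point of $K$ (Lemma~\ref{lem:sample}).
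\STATE Run the procedure of Lemma~\ref{lem:grow} on $y$. If it finds a secret, add that secret to $K$.
\ENDFOR
\STATE Output $K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sphere}
There is an absolute constant $C$ for which the following holds. Let $H$ be as above, with $\eta$-noisy labels. Let $Y$ be a list of $m$ query directions with $B$-bit coordinates, fixed independently of the labels, each having a unique nearest secret. Suppose that $d\ge C\ln(nmB)/\eta$. Given $n$, $B$ and $Y$, Algorithm~\ref{alg:sphere} runs in time $\poly(n,m,B)$. With probability at least $1-1/n$ over the labels and its coins, either all queries in $Y$ have the same answer or it outputs $H$.
\end{theorem}

We store directions as primitive integer vectors. Random vectors have polynomially many bits per entry, so each of the degenerate choices excluded below has exponentially small probability. The algorithm stops if a set lacks the labels that a step requires.

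\subsection{Probing the Decision Boundary}

Let $a,b\in H$ have different labels, and let $y$ be a sequence of vectors that lie in $(a-b)^\perp$ and span it. Then
\begin{equation}\label{eq:test}
f(y,a-b)\neq f(y,b-a)\iff\Top(y)=\{a,b\}.
\end{equation}
Indeed, $\Top(y)$ is a single point or a pair parallel to $a-b$, and general position rules out every such pair except $\{a,b\}$. This test needs only the direction of $a-b$.

\begin{lemma}\label{lem:probe}
Let $F$ be a face that contains a mixed edge $\{a,b\}$. Suppose that we know the direction of $a-b$, vectors $y,w$ with $\Top(y)=F$ and $\Top(y,w)=\{a,b\}$, and a vector $\nu$ orthogonal to $F-a$. In polynomial time we can decide whether the ray $y+\theta\nu$, $\theta\geq0$, leaves $N(F)$, and if so compute its exit point $y'$. If $\Top(y')=F\cup\{c\}$, we can also compute the projection onto $(a-b)^\perp$ of
\[
g=\frac{a-c}{\ip{\nu}{c-a}}.
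\]
Doing this for two mixed edges of $F$ at $a$ gives the direction of $c-a$.
\end{lemma}
\begin{proof}
Let $e=\{a,b\}$ and $y_0=y+\eps w$, so that $\Top(y_0)=e$. A vector $z\perp a-b$ lies in $N(e)$ exactly when $\Top(z,y_0)=e$. We test this by appending a basis of $(a-b)^\perp$ and using \eqref{eq:test}. For $z\in N(e)$, the ray $z+\theta\nu$ leaves $N(e)$ at
\[
\theta(z)=\min\left\{\frac{\ip{z}{a-x}}{\ip{\nu}{x-a}}\ :\ x\in H,\ \ip{\nu}{x-a}>0\right\}.
\]
One test at a very large $\theta$ shows whether this value is finite, and line search then computes it exactly. The points of $F$ stay tied along the ray from $y$, so $y'=y+\theta(y)\nu$.

If $\Top(y')=F\cup\{c\}$, then only $c$ attains the minimum at $y$. So $\theta(z)=\ip{z}{g}$ for all $z\in N(e)$ near $y$. Evaluating $\theta$ at $y_0$, and at $y_0+\eps^2u$ for each $u$ in a basis of $(a-b)^\perp$, gives the projection of $g$. Projections onto two different hyperplanes determine $g$.
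\end{proof}

We use this lemma to \emph{pivot}. Let $G=\Top(y_G)$ be a facet, and let $R\subset G$ be a ridge with two mixed edges at a vertex $a$. Suppose that we know $y_G$ and the directions from $a$ to the other vertices of $G$. These directions are linearly independent, so for any face of $G$ containing $a$ we can compute a $w$ for which $\Top(y_G,w)$ is that face. Take $w$ for the face $R$, and apply Lemma~\ref{lem:probe} with $y=y_G+\eps w$ and $\nu=-y_G$. The cone $N(R)$ is two-dimensional and pointed, so the ray leaves it at the normal of the other facet $R\cup\{c\}$. We learn this normal and the direction of $c-a$. If $a$ itself is known, then $c$ is the second point where the line from $a$ in this direction meets the sphere.

\begin{lemma}\label{lem:triangle}
Let $\{a,b,c\}=\Top(y)$ with $\{a,b\}$ mixed. Suppose that we know $y$, the plane $\Pi$ spanned by $b-a$ and $c-a$, and a vector $w_0\in\Pi$ with $\Top(y,w_0)=\{a,b\}$. In polynomial time we can determine which of $a,b$ lies on both mixed edges of the triangle, and the directions from it to the other two vertices.
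\end{lemma}
\begin{proof}
The function $w\mapsto f(y,w)$ on $\Pi$ changes value across exactly two rays, which are the outer normals of the two mixed edges. One is spanned by $w_0$. We find the other, $w_1$, by line search along a polygonal path around the origin from one side of $w_0$ to the other. The sector between $w_0$ and $w_1$ with angle less than $\pi$ belongs to the common vertex, so its label identifies that vertex. Each of the two required directions is orthogonal to one of $w_0,w_1$ and has negative inner product with the other.
\end{proof}

\begin{lemma}\label{lem:start}
From two queries of $Y$ with different answers, a randomized polynomial-time procedure reaches a facet $G$, except with exponentially small probability. For fixed coins, $G$ is one of at most $m^2n^2$ facets that do not depend on the labels. If $G$ has at least two points of each label, the procedure computes the vertices of $G$ and of an adjacent facet $G'$.
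\end{lemma}
\begin{proof}
\emph{A mixed edge.} Perturb the two queries slightly at random. Their winners do not change, and the segment between them avoids the subspaces of codimension two on which three secrets tie. Line search gives a point $y_0$ of the segment for which $\Top(y_0)=\{a,b\}$ is a mixed edge. Let $\nu_0$ be the direction of the segment. For $z$ very close to $y_0$, the only change of label on the line $z+\theta\nu_0$ near $y_0$ is at $\theta=-\ip{z}{a-b}/\ip{\nu_0}{a-b}$. So $d$ further line searches give the direction of $a-b$.

\emph{Climbing to a facet.} Start with $F=\{a,b\}$ and $y=y_0$. While $|F|<d$, let $\nu$ be the projection of a fresh random vector onto $(F-a)^\perp$. If the ray $y+\theta\nu$ stays in $N(F)$, replace $\nu$ by $-\nu$. The ray now exits, since $H$ has dimension $d$. Two secrets $c,c'$ can join $F$ at the same moment only if
\[
\ip{y}{a-c}\ip{\nu}{c'-a}=\ip{y}{a-c'}\ip{\nu}{c-a}.
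\]
This is a nontrivial linear condition on $\nu$, because $F\cup\{c,c'\}$ is affinely independent. So a single secret $c$ joins, and we replace $y$ by the exit point and $F$ by $F\cup\{c\}$. The exit point is proportional to $\ip{\nu}{c-a}y+\ip{y}{a-c}\nu$, so bit lengths grow only additively.

We carry out these steps with Lemma~\ref{lem:probe}. In the first step it gives the projection $w_0$ of $g$, which spans the plane of the new triangle together with $a-b$. We apply Lemma~\ref{lem:triangle} and rename the vertices so that the mixed edges are $\{a,b\}$ and $\{a,b'\}$. From then on, these two edges give the direction from $a$ to each new vertex. The climb ends at a facet $G$. For fixed coins, $G$ is determined by the two queries and the first edge, which leaves at most $m^2n^2$ possibilities.

\emph{Computing the vertices.} We can make any vertex of $G$ the winner, so we can read all of their labels. By assumption some $a'\in G\setminus\{a\}$ has the label of $a$. Pivot across a ridge of $G$ containing $a,b,b',a'$ to reach a facet $G'$. We now know the direction of $x-a$ for all $d$ points $x\in(G\cup G')\setminus\{a\}$.

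The triangle $E=\{a,b,a'\}$ has two mixed edges at $b$, and Lemma~\ref{lem:triangle} gives the direction of $a'-b$. For every other $x\in G\cup G'$, the set $E\cup\{x\}$ is a face of $G$ or $G'$, so we can compute a $y'$ with $\Top(y')=E\cup\{x\}$. Choose $\nu\perp E-a$ with $\ip{\nu}{x-a}>0$. Lemma~\ref{lem:probe}, applied at the vertex $b$ of $E$ with $y=y'-\eps\nu$, gives the direction of $x-b$.

The three side directions of each triangle $a,b,x$ are now known, and these triangles share the side $ab$. Hence we can compute $d$ linearly independent rational vectors $v_x$ with $x-a=sv_x$ for one unknown $s>0$. From $\|x\|=\|a\|=1$ we get
\[
2\ip{a/s}{v_x}=-\|v_x\|^2.
\]
These linear equations determine $a/s$. Normalizing gives $a$ and $s$, and with them all of $G\cup G'$.
\end{proof}

\subsection{Finding the Remaining Secrets}

\begin{lemma}\label{lem:grow}
Let $G\cup G'\subseteq K\subseteq H$ and $y\neq0$. There is a polynomial-time procedure that examines a sequence of facets and ridges of $\conv(K)$ determined by $H,K,G$ and $y$. Provided that each of them carries both labels, it returns only points of $H\setminus K$, and it returns one whenever $\Top(y)\cap K=\emptyset$.
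\end{lemma}
\begin{proof}
Let $o$ be the centroid of $K$, and consider the polar polytope
\[
Q=\{z\in\R^d:\ip{z}{x-o}\le1\text{ for all }x\in K\}.
\]
Its vertices correspond to the facets of $\conv(K)$, and its edges to the ridges. Call a vertex $p$ \emph{valid} if $\ip{p}{x-o}\le1$ for all $x\in H$, that is, if its facet is also a facet of $\conv(H)$. The vertex corresponding to $G$ is valid.

To test a vertex $p$, take points $a,b$ of its facet with different labels, and a vector $w$ that is maximized on this facet exactly at $a$ and $b$. By general position, $p$ is valid if and only if $\Top(p,w)=\{a,b\}$. We check this with \eqref{eq:test}.

Scale $y$ to lie on the boundary of $Q$, and write it as a convex combination of at most $d+1$ vertices. This takes polynomial time \cite{GLS88}. If all of these vertices are valid, return nothing. In that case $y$ satisfies the inequalities for all of $H$, so $\Top(y)$ meets $K$.

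Otherwise we have a valid and an invalid vertex, and we look for two such vertices that are adjacent. Suppose that the current pair lies in a face $\Phi$ of $Q$ of dimension at least two. Choose linear functions $h_0,h_1$ that are uniquely maximized over $\Phi$ at the two vertices, such that no convex combination of them is constant on $\Phi$. Let $p(\theta)$ be the lexicographically first maximizer of $(1-\theta)h_0+\theta h_1$ over $\Phi$, which is computable by linear programming. The set of maximizers changes only at rationals of polynomial bit length. Apply Fact~\ref{fact:line} to the validity of $p(\theta)$. Exactly one of $p(\theta^-)$ and $p(\theta^+)$ is valid, and by continuity both are maximizers at $\theta^*$. So they lie in a proper face of $\Phi$. After fewer than $d$ repetitions we reach an edge of $Q$.

This edge is a ridge $R$ of $\conv(K)$ between a valid facet and an invalid one. Since $R$ carries both labels and $|R|\geq3$, one of its vertices lies on two mixed edges. Pivot from the valid facet across $R$ to obtain a facet $R\cup\{c\}$ of $\conv(H)$. If $c$ were in $K$, this would be the second facet of $\conv(K)$ containing $R$, which is invalid. So $c\in H\setminus K$, and we return it.

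The labels serve only to carry out the tests and the pivot. The outcomes of these operations, and hence the faces examined, depend only on $H,K,G$ and $y$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $K$ be a nonempty proper subset of $H$. Given $K$, one can sample in polynomial time a rational vector $y$ such that $\Top(y)\cap K=\emptyset$ with probability at least $1/\poly(n,B)$.
\end{lemma}
\begin{proof}
Let $x\in H\setminus K$ and $k\in K$ be a closest such pair, at distance $\rho\in[2^{-2B},2]$. Guess $k$, and guess a power of two $\sigma^2$ with
\[
13\ln(2n)\le\rho^2/\sigma^2\le26\ln(2n).
\]
There are $O(nB)$ guesses. Sample $y$ from the Gaussian $\mu_k=\mathcal N(k,\sigma^2I)$.

Let $A$ be the event that $\ip{y}{x-c}\ge\|x-c\|^2/10$ for all $c\in K$. Under $\mu_x=\mathcal N(x,\sigma^2I)$, the variable $\ip{y}{x-c}$ is Gaussian with mean $\|x-c\|^2/2$ and variance $\sigma^2\|x-c\|^2$. So $\mu_x(A)\ge1-ne^{-0.08\rho^2/\sigma^2}\ge\frac12$. The density $d\mu_x/d\mu_k$ has second moment $e^{\rho^2/\sigma^2}$ under $\mu_k$. By the Cauchy--Schwarz inequality,
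\[
\mu_k(A)\ge\mu_x(A)^2e^{-\rho^2/\sigma^2}\ge\tfrac14(2n)^{-26}.
\]
On $A$, the point $x$ beats all of $K$ by at least $\rho^2/10$. It still beats them after $y$ is rounded to polynomially many bits. The rounded Gaussian can be sampled in polynomial time with exponentially small error in total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Consider an ideal run of the loop, in which all validity tests and pivots return the correct result whatever the labels are. By Lemmas~\ref{lem:grow} and~\ref{lem:sample}, each iteration with $K\ne H$ finds a new secret with probability $1/\poly(n,B)$. Take enough iterations that, for any labels, the random choices here and in Lemma~\ref{lem:start} fail with total probability at most $1/(2n)$.

Now fix the coins. There are at most $m^2n^2d$ possible pairs $(G,G')$, and each determines an ideal run without reference to the labels. Collect these facets, together with all facets and ridges examined in these runs. This is a family of $\poly(n,m,B)$ sets, each with at least $d-1$ points, and it does not depend on the labels. A given member has fewer than two points of some label with probability at most $2d(1-\eta)^{d-2}$. For $C$ large enough, the probability that this happens to any member is at most $1/(2n)$. If it happens to none, and both labels occur on $Y$, then line 1 succeeds and the actual run coincides with an ideal one.
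\end{proof}

\section{Conclusions and Open Problems}

We have shown that, under independent label noise and polylogarithmic lower bounds on the dimension, one bit of feedback reveals all the secrets. This holds for arbitrary binary data with fractional queries, and for unit vectors in general position once both labels have been seen on a fixed test set. Our polynomials have large degree, and we have not tried to optimize them.

Several questions remain. The exponent in Theorem~\ref{thm:cube} depends on $\eta$ only because of the work needed to learn the first $T$ coordinates. Is there an algorithm whose running time is a function of $\eta$ times a fixed polynomial in $n$ and $d$? Our queries use polynomially many bits per coordinate, while three values per coordinate are too few, and we do not know the precision that is required. On the sphere, it would be useful to weaken the general position assumption. Finally, a majority vote among the $k$ nearest secrets suppresses label noise, and we do not know whether it protects the training set when $k$ is large.

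\begin{thebibliography}{GGMV22}

\bibitem[AL88]{AL88} D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2(4), 1988.

\bibitem[Ang88]{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4), 1988.

\bibitem[Bau91]{Bau91} E.~B. Baum. Neural net algorithms that learn in polynomial time from examples and queries. \emph{IEEE Transactions on Neural Networks}, 2(1), 1991.

\bibitem[BRS26]{BRS26} H.~Black, S.~Roy, and D.~Soriano. Quasipolynomial set reconstruction from nearest-neighbor queries. arXiv:2612.13902, 2026.

\bibitem[BS26]{BS26} H.~Black and G.~So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.

\bibitem[Bsh95]{Bsh95} N.~H. Bshouty. Exact learning Boolean functions via the monotone theory. \emph{Information and Computation}, 123(1), 1995.

\bibitem[CCH+24]{CCH24} N.~Carlini, J.~Ch\'avez-Saab, A.~Hambitzer, F.~Rodr\'iguez-Henr\'iquez, and A.~Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. arXiv:2410.05750, 2024.

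\bibitem[Chv83]{Chv83} V.~Chv\'atal. Mastermind. \emph{Combinatorica}, 3, 1983.

\bibitem[CK70]{CK70} D.~R. Chand and S.~S. Kapur. An algorithm for convex polytopes. \emph{Journal of the ACM}, 17(1), 1970.

\bibitem[DEG10]{DEG10} M.~T. Dickerson, D.~Eppstein, and M.~T. Goodrich. Cloning Voronoi diagrams via retroactive data structures. In \emph{ESA}, 2010.

\bibitem[Epp22]{Epp22} D.~Eppstein. Finding relevant points for nearest-neighbor classification. In \emph{SOSA}, 2022.

\bibitem[ER63]{ER63} P.~Erd\H{o}s and A.~R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 8, 1963.

\bibitem[GGK+21]{GGK21} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, and C.~Zhang. Deep learning with label differential privacy. In \emph{NeurIPS}, 2021.

\bibitem[GGMV22]{GGMV22} J.~Gao, S.~Garg, M.~Mahmoody, and P.~N. Vasudevan. Deletion inference, reconstruction, and compliance in machine (un)learning. arXiv:2202.03460, 2022.

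\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GS55]{GS55} S.~Gass and T.~Saaty. The computational algorithm for the parametric objective function. \emph{Naval Research Logistics Quarterly}, 2, 1955.

\bibitem[HLT20]{HLT20} P.~Hajnal, Z.~Liu, and G.~Tur\'an. Nearest neighbor representations of Boolean functions. arXiv:2004.01741, 2020.

\bibitem[KP98]{KP98} S.~Kwek and L.~Pitt. PAC learning intersections of halfspaces with membership queries. \emph{Algorithmica}, 22, 1998.

\bibitem[LSP15]{LSP15} F.~Li, R.~Shin, and V.~Paxson. Exploring privacy preservation in outsourced $k$-nearest neighbors with multiple data owners. arXiv:1507.08309, 2015.

\bibitem[NSS95]{NSS95} M.~Naor, L.~J. Schulman, and A.~Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.

\bibitem[PW24]{PW24} M.~Prabhu and D.~Woodruff. Learning multiple secrets in Mastermind. In \emph{ICML}, 2024. arXiv:2409.06453.

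\bibitem[ST04]{ST04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem[TZJ+16]{TZJ16} F.~Tram\`er, F.~Zhang, A.~Juels, M.~K. Reiter, and T.~Ristenpart. Stealing machine learning models via prediction APIs. In \emph{USENIX Security}, 2016.

\bibitem[Val84]{Val84} L.~G. Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27(11), 1984.

\bibitem[War65]{War65} S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 60, 1965.

\bibitem[Zie95]{Zie95} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}
\end{document}
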